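# Universal Orthogonal Features for Mean-Field Gaussian Process Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

With orthogonal inducing features and a diagonal variational covariance, a step of variational Gaussian process inference has cost linear in the number of features $M$. The existing justification for the diagonal restriction assumes that $M$ is fixed and that the features are eigenfunctions for the true input distribution. We show that one explicit basis works for all input densities at once. Consider a Matérn-type kernel of smoothness $\nu$ on $\mathbb R^D$, and let $d=N^{D/(2\nu+D)}$ be the effective dimension of $N$ observations. For every input density with a finite moment of order $4\nu$, the fully factorized approximation has asymptotically exact predictive means and variances as soon as $M/d\to\infty$. Its KL divergence to the posterior is $o(d)$, and for bounded inputs this bound extends to classification and count data. For smooth densities, $D\ge2$ and $\nu\ge1/2$, the divergence can be made $O(d^{1-1/D})$. We prove that no features chosen without knowledge of the input density achieve a better rate.

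## 1 Introduction

Exact inference in a Gaussian process (GP) model requires linear algebra with an $N\times N$ matrix. Sparse variational inference (Titsias, 2009; Hensman et al., 2013) works instead with a Gaussian distribution over $M$ inducing features, at a cost of $O(\tilde NM^2+M^3)$ for a minibatch of size $\tilde N$. Burt et al. (2020b) removed the cubic term for stationary kernels by turning orthonormal functions of frequency into features that are independent under the prior. If the features are also independent under the variational distribution, the cost falls to $O(\tilde NM)$.

This last step is hard to justify, because the data correlate the features in a way that depends on where the inputs lie. Burt et al. (2020b) proved that the optimal covariance becomes diagonal as $N\to\infty$ when $M$ is fixed and the features are the kernel eigenfunctions for the true input density. In practice $M$ must grow, the density is unknown, and the eigenfunctions are rarely available. In their experiments the loss from factorizing varies with the basis and with the input distribution. We ask whether some basis makes mean-field inference accurate for *every* input distribution, and how accurate such a basis can be.

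In Section 2 we recall the construction of orthogonal features. In Section 3 we give a basis of wave packets, which depends only on the input dimension, and show that it makes mean-field inference asymptotically exact (Theorem 1). We then find the rate at which this happens (Theorem 2) and show that the rate is optimal among all fixed features, orthogonal or not (Theorem 3). Theorem 4 treats non-conjugate likelihoods. Complete proofs are in the appendices.

## 2 Background

We take $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^D$ and inputs $x_1,\dots,x_N$ drawn independently from a density $p$, independently of $f$. Except in Section 3.4, the likelihood is $y_n\mid f\sim\mathcal N(f(x_n),1)$; any other noise variance can be absorbed into $k$. We write $P$ for the posterior process, $\mathcal F$ for the unitary Fourier transform, and $\langle x\rangle=1+|x|$.

**Kernels and Effective Dimension.** Let $k(x,x')=(2\pi)^{-D}\int e^{\mathrm i\omega\cdot(x-x')}s(\omega)\,d\omega$. We say that $k$ has *order* $\nu>0$ if $s$ is smooth, even in each coordinate, and satisfies

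$$s(\omega)\ge c\langle\omega\rangle^{-2\alpha},\qquad|\partial^\beta s(\omega)|\le C_\beta\langle\omega\rangle^{-2\alpha-|\beta|}\quad\text{for all }\beta,\qquad\alpha=\nu+D/2.\tag{1}$$

We assume this throughout. It holds for Matérn-$\nu$ kernels with any variance and any coordinatewise lengthscales, and for finite sums of Matérn kernels. Put

$$\Omega=N^{1/(2\alpha)},\qquad\theta=D/(2\alpha),\qquad d=\Omega^D=N^\theta .$$

The data resolve frequencies up to about $\Omega$, and the effective dimension $\mathbb E\operatorname{tr}K_{ff}(K_{ff}+I)^{-1}$ is of order $d$ (Appendix C). A constant relative error in each resolved direction therefore costs order $d$ in KL divergence.

**Variational Orthogonal Features.** Let $(\psi_m)$ be an orthonormal basis of $L^2(\mathbb R^D)$ for which $e_m=\mathcal F^{-1}\psi_m$ is real. Following Burt et al. (2020b), define

$$u_m=\int g_mf,\qquad g_m=\mathcal F^{-1}[\psi_m/\sqrt s],\qquad\phi_m=\mathcal F^{-1}[\psi_m\sqrt s].$$

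The $u_m$ are independent standard normal variables and $\operatorname{cov}(u_m,f(x))=\phi_m(x)$.

It is convenient to write $f(x)=\langle k_x,\xi\rangle$, where $\xi$ is white noise on the real space $H=L^2(\mathbb R^D)$ and $\mathcal Fk_x=(2\pi)^{-D/2}\sqrt s\,e^{-\mathrm i\omega\cdot x}$. Then $u_m=\langle e_m,\xi\rangle$, and the posterior precision of $\xi$ is

$$A=I+\sum_nk_{x_n}\otimes k_{x_n},\qquad A_{mm'}=\delta_{mm'}+\sum_n\phi_m(x_n)\phi_{m'}(x_n).$$

**The Mean-Field Gap.** A variational posterior gives $(u_1,\dots,u_M)$ a Gaussian law with covariance $S$ and keeps the prior conditional law of $f$. The evidence lower bound (ELBO) falls short of $\log p(y)$ by the KL divergence to $P$.

Let $A_M$ be the leading $M\times M$ block of $A$. The best dense $S$ is $A_M^{-1}$, the best diagonal $S$ has entries $1/A_{mm}$, and the optimal mean is the same in both cases. For every $y$, the two ELBOs differ by

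$$\Delta_M=\tfrac12\Big(\sum_{m\le M}\log A_{mm}-\log\det A_M\Big).$$

By Fischer's inequality, $\Delta_M$ increases with $M$. We call its limit $\Delta$ the *mean-field gap*.

Let $Q$ be the optimal approximation with diagonal $S$. If $y$ is drawn from the model, the expected divergence of the dense approximation is at most the trace of the unexplained prior covariance at the inputs (Burt et al., 2019). Hence

$$\mathbb E\,\mathrm{KL}(Q\|P)\le\mathbb E\Delta+N\int\sum_{m>M}\phi_m^2\,p.\tag{2}$$

## 3 Wave Packet Features

We want each $e_m$ to be nearly an eigenvector of $\mathbb EA$, whatever $s$ and $p$ may be. This requires $s$ to be nearly constant where $\psi_m$ is concentrated, and $p$ to be nearly constant where $e_m$ is concentrated.

Suppose $\psi_m$ occupies a band of width $h$ at frequency $\Omega$. The relative variation of $s$ over this band is about $h/\Omega$. The feature has spatial width at least $1/h$, and the relative variation of $p$ is about the same size. This suggests a contribution of $(h/\Omega)^2+h^{-2}$ to the gap, which is smallest when $h=\sqrt\Omega$. We therefore use bands whose width is the square root of their frequency.

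### 3.1 Construction

Fix a smooth $\varrho:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and satisfies $\varrho(t)^2+\varrho(-t)^2=1$. For each *level* $h\in\{1,2,4,\dots\}$, set $\epsilon_j=h/4$ for $0<j<4h$ and $\epsilon_{4h}=h/2$. For $0\le j<4h$ and $l\in\mathbb Z$, define

$$W_j(t)=\varrho\Big(\frac{t-jh}{\epsilon_j}\Big)\varrho\Big(\frac{(j+1)h-t}{\epsilon_{j+1}}\Big),\qquad\psi^h_{j,l}(\omega)=\frac{W_j(|\omega|)}{\sqrt{2h}}\,e^{-\mathrm i\pi(l+1/2)(\omega/h-j\operatorname{sgn}\omega)},$$

omitting the first factor of $W_j$ when $j=0$.

The basis functions of level $h$ are the products $\prod_{r=1}^D\psi^h_{j_r,l_r}(\omega_r)$. For $h=1$ we keep all of them, and for $h>1$ we keep those with $\max_rj_r\ge h$. A basis function $\psi_m$ has a level $h_m$, a band $(j_r)$, a frequency $\omega_m=(h_mj_r)_r$ and a centre $z_m=(\pi(l_r+\frac12)/h_m)_r$. We list the functions in increasing order of $h_m^2\langle z_m\rangle^2$.

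Appendix A shows that this is an orthonormal basis. It is a variant of the wave atoms of Demanet and Ying (2007). Neither the basis nor its ordering depends on the kernel, the noise, $p$ or $N$. Theorems 1, 2 and 4 refer to this basis.

### 3.2 A Factorized Posterior for Every Input Density

Write $\mu,v$ for the mean and variance functions of $f$ under $P$, and $\mu_Q,v_Q$ for those under $Q$.

**Theorem 1.** *Let $p$ be any density with $\int|x|^{4\nu}p<\infty$. Then $\mathbb E\Delta=o(d)$. If $y$ is drawn from the model and $M/d\to\infty$, then $\mathbb E\,\mathrm{KL}(Q\|P)=o(d)$, and at an independent test input $x_*\sim p$,*

$$\frac{\mu_Q(x_*)-\mu(x_*)}{\sqrt{v(x_*)}}\to0\qquad\text{and}\qquad\frac{v_Q(x_*)}{v(x_*)}\to1\qquad\text{in probability.}$$

The density may be multimodal, discontinuous or unbounded. The errors are measured against the posterior uncertainty in the latent function, which itself tends to zero. Since $M/d$ may grow arbitrarily slowly, the $2M$ variational parameters need barely outnumber the effective dimension.

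*Sketch of Proof.* The gap is a difference of two monotone, subadditive functions of the data. As a result, changing a fraction $\delta$ of the inputs changes it by $O(\delta^\theta d)$. This reduces the problem to smooth densities, which are covered by Theorem 2. A transport inequality and a leave-one-out argument then give the statement about predictions. See Appendices B and C.

### 3.3 The Optimal Rate

Call a positive $C^1$ function $p$ *regular* if, for some $a\ge1$ and every $\kappa$,

$$|\nabla\log p(x)|\le C\langle x\rangle^a,\qquad p(x)\le C_\kappa\langle x\rangle^{-\kappa}.\tag{3}$$

Gaussian densities and finite mixtures of them are regular.

**Theorem 2.** *For a regular density $p$ and any $\varepsilon>0$,*

$$\mathbb E\Delta\le C\big(d^{1-1/D}+d^{1-2\nu/D}+N^\varepsilon\big),$$

*where $C$ depends only on $k$, $\varepsilon$ and the constants in (3). In particular, if $D\ge2$, $\nu\ge1/2$, $M\ge d^{1+1/(2\nu)}$ and $y$ is drawn from the model, then $\mathbb E\,\mathrm{KL}(Q\|P)=O(d^{1-1/D})$.*

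For the converse, let $u=(u_1,\dots,u_M)$ be *any* linearly independent variables in the closed linear span of the process. They may depend on $k$ and $N$, and $M$ is unrestricted. This includes inducing points, whitened or not, as well as Fourier and Hermite features.

Given the inputs, let $\mathcal K(u)$ be the infimum of $\mathrm{KL}(Q'\|P)$ over all $y$ and all $Q'$ that keep the prior law of $f\mid u$ and make $u_1,\dots,u_M$ independent. The factors need not be Gaussian.

**Theorem 3.** *Let $D\ge2$ and $\nu\ge1/2$. There are three regular densities $p_1,p_2,p_3$ and constants $c,N_0>0$ such that, for all $N\ge N_0$ and every choice of $u$,*

$$\max_{i=1,2,3}\mathbb E_{p_i}\mathcal K(u)\ge c\,d^{1-1/D}.$$

Now let $\mathcal P$ be any class of densities that satisfy (3) with common constants and that contains $p_1,p_2,p_3$. For $D\ge2$ and $\nu\ge1/2$, the two theorems give

$$\inf_u\ \sup_{p\in\mathcal P}\ \mathbb E\inf_{Q'\text{ factorized}}\mathrm{KL}(Q'\|P)\ \asymp\ d^{1-1/D}=N^{(D-1)/(2\nu+D)},$$

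and one basis attains this rate for all kernels of these orders.

*Sketch of Proof.* For Theorem 2 we make the calculation at the start of this section precise: about $\Omega^D$ features contribute about $1/\Omega$ each. Randomness of the inputs adds the second term (Appendix B).

For Theorem 3, three precision operators that are diagonal in the same coordinates commute once they are normalized by their sum. The three true precisions do not, because position and frequency do not commute. We measure this failure by the trace of their commutator against a function of frequency (Appendix D).

### 3.4 Non-Conjugate Likelihoods

With a non-Gaussian likelihood, the posterior correlations also depend on the unknown function. Even knowledge of $p$ then does not determine the eigenfunctions in advance. Wave packet features need no such information.

**Theorem 4.** *Let $p(y\mid f)=\exp(yf-b(f))$ with respect to some base measure, where $b$ is smooth on $\mathbb R$, $b''>0$ and $|b'''(t)|\le Ce^{C|t|}$. Let the input density have compact support, let $y$ be drawn from the model, and let $M/d\to\infty$. Then the best Gaussian approximation with diagonal $S$ satisfies $\mathrm{KL}(Q\|P)/d\to0$ in probability.*

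This covers logistic classification and Poisson regression. Here $P$ is the true, non-Gaussian posterior. The proof is in Appendix E.

### 3.5 Limitations

**Scope.** The results are asymptotic with $D$ fixed, and the relative error $d^{-1/D}$ decays slowly in high dimension. Condition (1) excludes the squared exponential kernel. We prove no lower bound for $D=1$ or for $\nu<1/2$. Theorem 3 concerns features that are not fitted to the inputs. Some such restriction is necessary, since features built from the eigenvectors of $K_{ff}$ make mean-field regression exact.

**Evaluating the features.** Each $\phi_m$ is a Fourier integral over a compact set, which can be computed by quadrature or by the Monte Carlo method of Burt et al. (2020b). Our theorems concern the variational optimum. They do not address the variance of that estimator, and we report no experiments.

## 4 Related Work

Burt et al. (2019, 2020a) bound the KL divergence of sparse approximations, and Nieman et al. (2022) prove contraction rates. These works use the unrestricted optimal covariance. Wu et al. (2021) use block-diagonal covariances to scale to many inducing points. The result closest to ours is Proposition 3 of Burt et al. (2020b), described in the introduction. Theorem 1 removes the need to know the density, lets $M$ grow, and compares with the full posterior.

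Margossian and Saul (2023) study the gap $\Delta_M$ for general Gaussian targets. Odgers et al. (2026) and Harvey et al. (2026) show that a diagonal covariance can distort predictive variances and hyperparameter estimates. Chen and Liu (2025) improve mean-field inference by fitting a rotation to each target. In our setting one rotation must serve a nonparametric family of targets.

The basis comes from harmonic analysis. It uses the local trigonometric bases of Coifman and Meyer (1991), the pairing of opposite frequencies of Laeng (1990) and Daubechies et al. (1991), and the square-root scaling of Córdoba and Fefferman (1978) and Demanet and Ying (2007). Mallat et al. (1998) showed that local cosines are approximate eigenvectors of locally stationary covariances. Obstructions to approximating almost commuting operators by commuting ones are also classical (e.g. Voiculescu, 1983). Our contribution is the inferential guarantees and the matching lower bound.

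## 5 Conclusions

For Matérn-type priors, the accuracy of mean-field inference need not depend on matching the features to the inputs. One sequence of orthogonal features gives asymptotically exact predictions for all input densities with a moment condition. For smooth densities with $D\ge2$ and $\nu\ge1/2$, its remaining loss of $d^{1-1/D}$ nats is the least that fixed features can achieve in the worst case. Inputs on lower-dimensional sets, and the trade-off offered by block-diagonal covariances, are left open.

## A Properties of the Basis

In the appendices, constants in $\lesssim$ do not depend on $N$, $M$, $m$ or $x$. We write $\mathcal M_F$ for the Fourier multiplier with symbol $F$, $\|\cdot\|_{\mathrm F}$ for the Hilbert–Schmidt norm, and $\|e\|_B^2=\langle e,Be\rangle$. Functions of $x$ act on $H$ by multiplication. Note that $\langle k_x,e\rangle=(\mathcal M_{\sqrt s}e)(x)$.

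### A.1 Orthonormality

We use the Coifman–Meyer theorem (see Auscher et al., 1992). For $1\le n\le4h$, the functions

$$\sqrt{2/h}\,W_j(t)\cos\big(\pi(l+\tfrac12)(t/h-j)\big),\qquad0\le j<n,\quad l\ge0,$$

are an orthonormal basis of a subspace of $L^2(0,\infty)$. This subspace consists of the functions $\varrho((nh-t)/\epsilon_n)F(t)$ with $F$ odd about $nh$ on $[nh-\epsilon_n,nh+\epsilon_n]$. The same holds with sines in place of cosines and "even" in place of "odd".

Extend the cosines evenly and the sines oddly to $\mathbb R$. The pair $\psi^h_{j,l},\psi^h_{j,-l-1}$ is a unitary recombination of the two normalized extensions. Hence the $\psi^h_{j,l}$ with $j<n$ are orthonormal, and their closed span depends only on $nh$ and $\epsilon_n$.

Let $V_h$ be this span for $n=4h$. For $h>1$ and $n=h$, the endpoint is $h^2$ and the overlap is $h/4$, so the span is $V_{h/2}$. Level $h>1$ is therefore an orthonormal basis of $V_h^{\otimes D}\ominus V_{h/2}^{\otimes D}$, and level $1$ is one of $V_1^{\otimes D}$. The system is complete because $V_h$ contains all functions supported in $|\omega|\le4h^2-h/2$. Finally, $\psi_m(-\omega)=\overline{\psi_m(\omega)}$, so $e_m$ is real.

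### A.2 Localization and Truncation

Let $s_m=s(\omega_m)\asymp h_m^{-4\alpha}$ and $\Gamma_{m,\kappa}(x)=h_m^{D/2}(1+h_m|x-z_m|)^{-\kappa}$.

**Lemma 1.** *For every $\kappa$,*

$$|e_m|\lesssim\Gamma_{m,\kappa},\qquad|s_m^{-1/2}\phi_m-e_m|+|s_m^{1/2}g_m-e_m|\lesssim h_m^{-1}\Gamma_{m,\kappa}.$$

*Moreover, for $M,R\ge1$,*

$$\sum_{m\ge M}\phi_m(x)^2\lesssim\langle x\rangle^{4\nu}M^{-2\nu/D},\qquad\sum_{|z_m|>R}\phi_m(x)^2\lesssim(\langle x\rangle/R)^\kappa.\tag{4}$$

*Proof.* Write $h=h_m$ and $\psi_m=e^{-\mathrm i\omega\cdot z_m}F$. Then $F$ is smooth and $|\partial^\beta F|\lesssim h^{-D/2-|\beta|}$. It is supported on at most $2^D$ boxes of side $O(h)$, each containing a coordinate reflection of $\omega_m$. Integration by parts gives the bound on $e_m$.

On these boxes $\langle\omega\rangle\asymp h^2$. By (1) and the evenness of $s$, the derivatives of order $\beta\ge0$ of $(s/s_m)^{\pm1/2}-1$ are $O(h^{-1-|\beta|})$ there. The same integration by parts gives the second bound.

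Level $h$ has $O(h^D)$ bands, and the centres in each band form a lattice of spacing $\pi/h$. Since $\langle z_m\rangle\le\langle x\rangle(1+h|x-z_m|)$, for every $\kappa\ge0$ we have

$$\sum_{h_m=h}\langle z_m\rangle^\kappa\phi_m(x)^2\lesssim h^{2D-4\alpha}\langle x\rangle^\kappa=h^{-4\nu}\langle x\rangle^\kappa.$$

Summing over $h$ gives the second part of (4).

The number of $m$ with $h_m^2\langle z_m\rangle^2\le L$ is $\lesssim\sum_{h^2\le L}h^DL^{D/2}\lesssim L^D$. So $m\ge M$ implies $h_m^2\langle z_m\rangle^2\ge L:=cM^{1/D}$. Using $\kappa=0$ and $\kappa=4\nu+2$ above,

$$\sum_{m\ge M}\phi_m(x)^2\lesssim\sum_hh^{-4\nu}\min\big\{1,(h^2\langle x\rangle^2/L)^{2\nu+1}\big\}\lesssim(\langle x\rangle^2/L)^{2\nu}.\qquad\square$$

## B Proofs of the Upper Bounds

For a finite measure $\lambda\ge0$, put $A[\lambda]=I+\int k_x\otimes k_x\,d\lambda$ and

$$\Phi(\lambda)=\sum_m\log A[\lambda]_{mm},\qquad\Psi(\lambda)=\log\det A[\lambda],\qquad\Delta(\lambda)=\tfrac12\big(\Phi(\lambda)-\Psi(\lambda)\big).$$

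For use in Appendix E we allow weighted observations. A weight $w$ is *admissible* if it is $C^1$, lies between two positive constants and has bounded gradient. Let $\lambda_N=\sum_nw(x_n)\delta_{x_n}$. When $w=1$, $\Delta(\lambda_N)$ is the gap $\Delta$.

### B.1 Stability of the Gap

**Lemma 2.** *We have $0\le\Psi(\lambda)\le\Phi(\lambda)\lesssim\big(\int\langle x\rangle^{4\nu}d\lambda\big)^\theta$ and*

$$|\Delta(\lambda)-\Delta(\lambda')|\lesssim\Big(\int\langle x\rangle^{4\nu}\,d|\lambda-\lambda'|\Big)^\theta.$$

*Proof.* The inequality $\Psi\le\Phi$ is Hadamard's. Let $T=\int\langle x\rangle^{4\nu}d\lambda$. Jensen's inequality on each block $2^i\le m<2^{i+1}$, together with (4), gives

$$\Phi(\lambda)\le\sum_{i\ge0}2^i\log(1+CT2^{-i/\theta})\lesssim T^\theta.$$

Both $\Phi$ and $\Psi$ are monotone and subadditive in $\lambda$. For $\Psi$, subadditivity holds because adding $B\succeq0$ to $A\succeq I$ increases the log determinant by $\log\det(I+B^{1/2}A^{-1}B^{1/2})\le\log\det(I+B)$. It follows that

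$$|\Delta(\lambda)-\Delta(\lambda\wedge\lambda')|\le\tfrac12\Phi\big((\lambda-\lambda')_+\big).$$

The same holds with $\lambda$ and $\lambda'$ exchanged. $\square$

### B.2 The Expected Precision

Let $\lambda$ have a bounded density $\lambda(x)$, and let $c_s=1/\sup s$. With $F=\mathcal M_{\sqrt s}e$, we have $\|e\|^2_{A[\lambda]}\ge\int(c_s+\lambda)F^2$. By duality, for $r\in H$,

$$\|\mathcal M_{\sqrt s}r\|^2_{A[\lambda]^{-1}}\le\int\frac{r(x)^2}{c_s+\lambda(x)}\,dx.\tag{5}$$

**Lemma 3.** *If $p$ is regular, not necessarily normalized, then $\Delta(Np\,dx)\lesssim\Omega^{D-1}+N^\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Let $\bar A=A[Np\,dx]$. Then $2\Delta(Np\,dx)=\sum_m\gamma_m$, where

$$\gamma_m=\log\bar A_{mm}-(\log\bar A)_{mm}\le\log\bar A_{mm}.$$

Let $R=N^{\varepsilon'}$, with $\varepsilon'>0$ small. By (4), the features with $|z_m|>R$ contribute $O(NR^{-\kappa})=O(1)$ for large $\kappa$. There are $R^{O(1)}$ features with $|z_m|\le R$ and $h_m\le R^{2a}$, and each contributes $O(\log N)$. Together these two groups contribute $O(N^\varepsilon)$.

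Take one of the remaining features, and write $h=h_m$ and $t=Np(z_m)s_m$. By Jensen's inequality and $\log x\le x-1$,

$$\gamma_m\le\log\big(\bar A_{mm}(\bar A^{-1})_{mm}\big)\le\frac{\bar A_{mm}}{1+t}+(1+t)(\bar A^{-1})_{mm}-2=\frac{\|(\bar A-1-t)e_m\|^2_{\bar A^{-1}}}{1+t}.$$

We have $(\bar A-1-t)e_m=\mathcal M_{\sqrt s}r$, with $r=Np\phi_m-tg_m$.

On the ball $|x-z_m|\le h^{-1/2}$, whose radius is at most $R^{-a}$, condition (3) gives $p(x)\asymp p(z_m)$ and $|p(x)-p(z_m)|\lesssim p(z_m)\langle z_m\rangle^a|x-z_m|$. By Lemma 1, on this ball

$$|r|\lesssim Np(z_m)\sqrt{s_m}\,\langle z_m\rangle^ah^{-1}\Gamma_{m,\kappa}.$$

Outside the ball, Lemma 1 gives $\int r^2\lesssim N^2h^{-\kappa}$ for every $\kappa$. So (5) yields

$$\gamma_m\lesssim\frac t{1+t}\,\frac{\langle z_m\rangle^{2a}}{h^2}+N^2h^{-\kappa}.$$

There are $O(R^Dh^{2D})$ remaining features at level $h>R^{2a}$, so the second terms sum to $O(1)$ for large $\kappa$.

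For the first terms, use $t/(1+t)\le t^\tau$ with $0<\tau\le1$, and $t\asymp p(z_m)(\Omega/h^2)^{2\alpha}$. Within one band, $\sum\langle z_m\rangle^{2a}p(z_m)^\tau\lesssim h^D$. Level $h$ therefore contributes at most a constant times

$$h^{2D-2}(\Omega/h^2)^{2\alpha\tau}.$$

Take $\tau=1$ when $h^2>\Omega$, and a small fixed $\tau$ otherwise. The sum over $h$ is $O(\Omega^{D-1})$ if $D\ge2$ and $O(N^\varepsilon)$ if $D=1$. $\square$

### B.3 Randomness of the Inputs

For positive invertible operators $A,B$ that differ from $I$ by trace class operators, define

$$\mathcal D(A,B)=\operatorname{tr}(Y-I-\log Y),\qquad Y=B^{-1/2}AB^{-1/2}.$$

**Lemma 4.** *Let $p_0$ be regular, and suppose that $p/p_0$ and $w$ lie between two positive constants. Let $A=A[\lambda_N]$ and $\bar A=\mathbb EA$. For every $\varepsilon>0$,*

$$\mathbb E\,\mathcal D(A,\bar A)=\log\det\bar A-\mathbb E\log\det A\lesssim\Omega^{D-2\nu}+N^\varepsilon.$$

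*The implied constant depends on $p$ and $w$ only through those two constants.*

*Proof.* The identity holds because $\mathbb EA=\bar A$. Let $R=N^{\varepsilon'}$ with $\varepsilon'$ small, and set

$$\Omega_x=(Np_0(x))^{1/(2\alpha)},\qquad U=\{x:|x|\le R,\ \Omega_x\ge R^a\}.$$

By (3), $N\int_{U^c}p\lesssim N^\varepsilon$.

Choose a smooth $\chi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. For $x\in U$, let $\chi_x=\Omega_x^D\chi(\Omega_x(\cdot-x))$. Then

$$\|k_x-\mathcal M_{\sqrt s}\chi_x\|^2\lesssim\int s(\omega)\min\{1,|\omega/\Omega_x|^{2\nu+2}\}\,d\omega\lesssim\Omega_x^{-2\nu}.$$

On the support of $\chi_x$ we have $wp\asymp p_0(x)$. So (5) gives $\|\mathcal M_{\sqrt s}\chi_x\|^2_{\bar A^{-1}}\lesssim\Omega_x^{D-2\alpha}=\Omega_x^{-2\nu}$. As $\bar A\succeq I$, we conclude that $\|k_x\|^2_{\bar A^{-1}}\lesssim\Omega_x^{-2\nu}$ on $U$.

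Obtain $A'$ from $A$ by replacing the contribution of the inputs outside $U$ by its expectation. By monotonicity and subadditivity, $\log\det A'\le\log\det A+O(N^\varepsilon)$. Since $\mathbb EA'=\bar A$, it remains to bound $\mathbb E\mathcal D(A',\bar A)$. Write

$$\bar A^{-1/2}A'\bar A^{-1/2}-I=\sum_nZ_n,\qquad Z_n=\zeta_n\otimes\zeta_n-\mathbb E\,\zeta_n\otimes\zeta_n,$$

where $\zeta_n=1_U(x_n)\sqrt{w(x_n)}\,\bar A^{-1/2}k_{x_n}$. We have $\|\zeta_n\|^2\le\eta:=CR^{-2\nu}$. Hence $\|Z_n\|\le\eta$, and $V=\sum_n\mathbb EZ_n^2\preceq\eta I$. Also,

$$\operatorname{tr}V\le N\,\mathbb E\|\zeta_1\|^4\lesssim\int_U(Np_0)^{2\theta-1}\lesssim\Omega^{D-2\nu}+R^D.$$

Here we use the integrability of $p_0^{2\theta-1}$ when $2\theta>1$, and $Np_0\ge1$ on $U$ otherwise.

Under these bounds, the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1) gives, for small $\eta$,

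$$\Pr\Big(\Big\|\sum_nZ_n\Big\|>\tfrac12\Big)\le C(1+\operatorname{tr}V/\eta)\,e^{-c/\eta}=O(N^{-1}).$$

The inequality is dimension free, so it applies to our operators by finite-rank approximation.

When the norm is at most $1/2$, we have $\mathcal D(A',\bar A)\le\|\sum_nZ_n\|_{\mathrm F}^2$, and the right side has mean $\operatorname{tr}V$. In all cases $\mathcal D(A',\bar A)\le N\eta+\log\det\bar A\lesssim N$. Thus $\mathbb E\mathcal D(A',\bar A)\le\operatorname{tr}V+O(1)$. $\square$

### B.4 The Gap and KL Bounds in Theorems 1 and 2

If $p$ is regular and $w$ is admissible, then $wp$ is regular. Jensen's inequality gives $\mathbb E\Phi(\lambda_N)\le\Phi(Nwp\,dx)$. By Lemmas 3 and 4,

$$\mathbb E\Delta(\lambda_N)\lesssim\Omega^{D-1}+\Omega^{D-2\nu}+N^\varepsilon.$$

This is the gap bound of Theorem 2.

Now suppose only that $\int\langle x\rangle^{4\nu}p<\infty$, and fix $\delta>0$. Truncating $p$, renormalizing and convolving with a narrow Gaussian gives a regular density $p'$ with $\int\langle x\rangle^{4\nu}|p-p'|\le\delta$. Couple each $x_n$ maximally with $x_n'\sim p'$. By Lemma 2 and Jensen's inequality,

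$$\mathbb E\Delta(\lambda_N)\le\mathbb E\Delta(\lambda_N')+C(N\delta)^\theta=o(d)+C\delta^\theta d.$$

Letting $\delta\to0$ shows that

$$\mathbb E\Delta(\lambda_N)=o(d)\quad\text{for every admissible }w.\tag{6}$$

Finally, (2) and (4) give $\mathbb E\,\mathrm{KL}(Q\|P)\le\mathbb E\Delta+Cd(d/M)^{2\nu/D}$. The KL statements of both theorems follow. $\square$

## C Convergence of the Predictions

We complete the proof of Theorem 1. Draw $y_*$ from the model at $x_*$. A superscript $+$ marks quantities computed from all $N+1$ observations, with the same $M$. All means and variances are evaluated at $x_*$. Put $\delta=d/N$.

**The size of $v$.** By exchangeability and Lemma 2,

$$(N+1)\,\mathbb Ev^+=\mathbb E\operatorname{tr}K_{ff}^+(K_{ff}^++I)^{-1}\le\mathbb E\log\det(I+K^+_{ff})\lesssim d.$$

Since $v^+=v/(1+v)$ and $v\le k(0,0)$, we get $v=O_P(\delta)$.

For a lower bound, take a smooth $\chi$ supported in the unit ball, with $0\le\chi\le1=\chi(0)$. Define $e$ by $\mathcal M_{\sqrt s}e=\chi(\Omega(\cdot-x_*))$. Then $\langle e,k_{x_*}\rangle=1$, and $\|e\|^2\lesssim\Omega^{2\alpha-D}=1/\delta$ by (1). Since $v=\|k_{x_*}\|^2_{A^{-1}}$, Cauchy–Schwarz gives

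$$1/v\le\|e\|_A^2\le C/\delta+\#\{n\le N:|x_n-x_*|\le1/\Omega\}.$$

Given $x_*$, the count has mean at most $C/\delta$ times the Hardy–Littlewood maximal function of $p$ at $x_*$, which is finite almost surely. Hence $1/v=O_P(1/\delta)$. These two bounds also show that the effective dimension is of order $d$.

**Accuracy at a training input.** Talagrand's (1996) inequality states that $W_2^2(\cdot,G)\le2\,\mathrm{KL}(\cdot\|G)$ for any Gaussian $G$ with covariance at most $I$. It applies to the posterior law of $f$ at the $N+1$ inputs. The squared Wasserstein distance is at least the sum of the squared distances between marginals. By exchangeability and Appendix B.4,

$$\mathbb E\Big[(\mu_Q^+-\mu^+)^2+\Big(\sqrt{v_Q^+}-\sqrt{v^+}\Big)^2\Big]\le\frac{2\,\mathbb E\,\mathrm{KL}(Q^+\|P^+)}{N+1}=o(\delta).\tag{7}$$

**Removing the extra observation.** The rank-one update formula gives

$$\mu^+-\mu=v\,(y_*-\mu^+),\qquad\mu_Q^+-\mu_Q=v_M\,(y_*-\mu_Q^+).$$

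Here $v_M$ is the supremum of $2\langle e,k_{x_*}\rangle-\|e\|_A^2$ over the span of $e_1,\dots,e_M$, so $v_M\le v$. The residual $y_*-\mu^+$ has bounded second moment, and by (7) so does $y_*-\mu_Q^+$. Both changes of mean are therefore $O_P(\delta)=o_P(\sqrt\delta)$.

The mean-field variance is $v_Q=\sum_{m\le M}\phi_m^2/A_{mm}+\sum_{m>M}\phi_m^2$. Adding the observation changes each term $z$ of the first sum to $z/(1+z)$. Hence $v_Q^+\le v_Q\le v_Q^+/(1-v_Q^+)$ whenever $v_Q^+<1$. By (7), $v_Q^+=O_P(\delta)$, so $v_Q/v_Q^+\to1$ in probability. Likewise $v/v^+\to1$.

Combining these facts with (7) and $1/v=O_P(1/\delta)$ proves Theorem 1. $\square$

## D Proof of Theorem 3

For two bounded operators, define

$$\operatorname{dist}(T_1,T_2)=\inf\big\{\max_i\|T_i-C_i\|_{\mathrm F}:\ C_1C_2=C_2C_1\big\}.$$

This is unchanged by simultaneous orthogonal conjugation and by adding multiples of $I$. For a triple $\mathbf A=(A_1,A_2,A_3)$ of positive invertible operators, let

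$$\Sigma_A=A_1+A_2+A_3,\qquad T_i(\mathbf A)=\Sigma_A^{-1/2}A_i\Sigma_A^{-1/2},\qquad\operatorname{dist}(\mathbf A)=\operatorname{dist}(T_1(\mathbf A),T_2(\mathbf A)).$$

### D.1 From KL Divergence to Commuting Operators

**Lemma 5.** *If $\delta^2=\sum_i\mathcal D(A_i,B_i)$, then $|\operatorname{dist}(\mathbf A)-\operatorname{dist}(\mathbf B)|\le4\delta$.*

*Proof.* Let $Y_i=B_i^{-1/2}A_iB_i^{-1/2}$. Define $V,Z:H\to H^3$ by their components

$$V_i=B_i^{1/2}\Sigma_B^{-1/2},\qquad Z_i=Y_i^{1/2}V_i.$$

Then $V$ is an isometry. Since $(\sqrt y-1)^2\le y-1-\log y$, we have $\|Z-V\|_{\mathrm F}\le\delta$.

The operator $Z^*Z=\Sigma_B^{-1/2}\Sigma_A\Sigma_B^{-1/2}$ is invertible and differs from $I$ by a compact operator. Let $V'=Z(Z^*Z)^{-1/2}$, which is an isometry. For each unit eigenvector $e$ of $Z^*Z$,

$$\|(Z-V')e\|=\big|\|Ze\|-1\big|\le\|(Z-V)e\|.$$

Summing squares over an eigenbasis gives $\|Z-V'\|_{\mathrm F}\le\delta$. Thus $\|V'-V\|_{\mathrm F}\le2\delta$, and $\|V_i'^*V_i'-V_i^*V_i\|_{\mathrm F}\le4\delta$.

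Finally, $V_i^*V_i=T_i(\mathbf B)$ and $V_i'^*V_i'=O^*T_i(\mathbf A)O$, where $O=\Sigma_A^{1/2}\Sigma_B^{-1/2}(Z^*Z)^{-1/2}$ is orthogonal. $\square$

Write the features as $u_m=\langle a_m,\xi\rangle$, and let $\Pi$ be the projection onto the span of the $a_m$. Under a factorized $Q'$ of finite divergence, the inverse covariance of $\xi$ is

$$\Lambda=I-\Pi+\sum_m\frac{a_m\otimes a_m}{\operatorname{var}_{Q'}(u_m)}.$$

Outside the finite-dimensional span of the $a_m$ and the $k_{x_n}$, both $Q'$ and $P$ agree with the prior. A Gaussian maximizes entropy for a given covariance, so $\mathrm{KL}(Q'\|P)\ge\frac12\mathcal D(A,\Lambda)$.

Take three operators $\Lambda_i$ of this form. Each $\Sigma_\Lambda^{-1}\Lambda_i$ is diagonal in the basis of $\operatorname{ran}\Pi$ dual to $(a_m)$, and is scalar on $\ker\Pi$. These operators commute, and hence so do the $T_i(\boldsymbol\Lambda)$. Thus $\operatorname{dist}(\boldsymbol\Lambda)=0$.

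Now draw one data set from each $p_i$, with posterior precision $A_i$ and $\bar A_i=\mathbb EA_i$. Apply Lemma 5 to $(\mathbf A,\boldsymbol\Lambda)$ and to $(\mathbf A,\bar{\mathbf A})$, take the infimum over the approximations, and take expectations. This gives

$$\operatorname{dist}(\bar{\mathbf A})^2\le64\sum_i\mathbb E_{p_i}\mathcal K(u)+32\sum_i\mathbb E\,\mathcal D(A_i,\bar A_i).\tag{8}$$

### D.2 The Three Densities

Let $p_0=c_0\exp(-(|x|-2)_+^2)$, with $c_0$ the normalizing constant. Fix a nonzero smooth $\chi$ supported in the unit ball, with $0\le\chi\le1/8$. For a large constant $L$, put

$$\eta_1=L^{-1}\partial_1\big(\chi\sin(Lx_1)\big),\qquad\eta_2=L^{-1}\partial_1\eta_1,\qquad\eta_3=-\eta_1-\eta_2,\qquad p_i=p_0+c_0\eta_i,$$

where $x_1$ now denotes the first coordinate. Each $\eta_i$ integrates to zero. For large $L$ we have $|\eta_i|\le1/2$ and $\|\eta_2\|^2\ge\|\chi\|^2/4$.

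The $p_i$ are therefore regular densities, with $p_0/2\le p_i\le2p_0$. By Lemma 4, since $D\ge2$ and $\nu\ge1/2$,

$$\sum_i\mathbb E\,\mathcal D(A_i,\bar A_i)\le C_*\Omega^{D-1},\qquad\text{with $C_*$ independent of $L$.}\tag{9}$$

Let $n=Nc_0$, $\rho=(ns/(1+ns))^{1/2}$ and $S_i=\mathcal M_\rho\eta_i\mathcal M_\rho$. We claim that

$$3\operatorname{dist}(\bar{\mathbf A})=\operatorname{dist}(S_1,S_2)+o(1).\tag{10}$$

The three operators $\bar A_i$ sum to $3\bar A_0$, where $\bar A_0=A[Np_0\,dx]$. Define

$$G=\mathcal M_{1+ns}^{-1/2}\bar A_0\mathcal M_{1+ns}^{-1/2}=I+\mathcal M_\rho(p_0/c_0-1)\mathcal M_\rho.$$

The operator $O=\bar A_0^{-1/2}\mathcal M_{1+ns}^{1/2}G^{1/2}$ is orthogonal, and

$$3T_i(\bar{\mathbf A})-I=OG^{-1/2}S_iG^{-1/2}O^*.$$

Let $1_B$ be the indicator of the unit ball. Since $\eta_i=1_B\eta_i1_B$ and $\rho\le1$, claim (10) will follow if $(G^{-1/2}-I)\mathcal M_\rho1_B$ tends to zero in Hilbert–Schmidt norm.

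We have $G\succeq cN^{-1}I$, and $|g^{-1/2}-1|\le|g-1|/\sqrt g$ for $g>0$. Also $p_0/c_0-1$ vanishes for $|x|\le2$. Therefore

$$\|(G^{-1/2}-I)\mathcal M_\rho1_B\|_{\mathrm F}^2\lesssim N\|(p_0/c_0-1)\mathcal M_{\rho^2}1_B\|_{\mathrm F}^2\lesssim N\int_{|x|\ge1}|\mathcal F^{-1}[\rho^2]|^2.$$

Since $\rho^2=1-(1+ns)^{-1}$, condition (1) gives, for $|\beta|\ge1$,

$$|\partial^\beta\rho^2|\lesssim\langle\omega\rangle^{-|\beta|}(1+ns)^{-1}\lesssim N^{-1}\langle\omega\rangle^{2\alpha-|\beta|}.$$

By Plancherel's theorem with $|\beta|>2\alpha+D/2$, the last integral is $O(N^{-2})$. This proves (10).

### D.3 The Commutator

We work in the complexification of $H$. Let $j(\omega)$ be $\omega_1/\Omega$ clipped to $[-1,1]$, and let $J=\mathcal M_j$.

In the frequency domain, $S_i$ has kernel $(2\pi)^{-D/2}\rho(\omega)\hat\eta_i(\omega-\omega')\rho(\omega')$, where $\hat\eta_i=\mathcal F\eta_i$. Since $\hat\eta_2(\omega)=\mathrm i\omega_1\hat\eta_1(\omega)/L$,

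$$\big|\operatorname{tr}J[S_1,S_2]\big|=\frac{(2\pi)^{-D}}L\iint\big(j(\omega)-j(\omega')\big)(\omega_1-\omega_1')\,\rho(\omega)^2\rho(\omega')^2\,|\hat\eta_1(\omega-\omega')|^2\,d\omega\,d\omega'.$$

The integrand is nonnegative. Restrict it to $|\omega|\le\Omega/2$ and $|\omega-\omega'|\le\Omega/2$, where $j$ is linear and $\rho$ is bounded below. As $\int\omega_1^2|\hat\eta_1|^2=L^2\|\eta_2\|^2$, for large $N$ we obtain

$$\big|\operatorname{tr}J[S_1,S_2]\big|\ge c_*L\,\Omega^{D-1},\qquad\text{with $c_*>0$ independent of $L$.}$$

The same kernel formula gives

$$\|[J,S_i]\|_{\mathrm F}^2\lesssim\Omega^{-2}\|\rho\|^2\|\partial_1\eta_i\|^2\le C_L\Omega^{D-2}.$$

Suppose that $S_1-E_1$ and $S_2-E_2$ commute, with $\|E_i\|_{\mathrm F}\le\delta$. Expanding their commutator and using cyclicity of the trace,

$$\operatorname{tr}J[S_1,S_2]=\operatorname{tr}E_1[S_2,J]+\operatorname{tr}E_2[J,S_1]-\operatorname{tr}J[E_1,E_2].$$

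Consequently

$$c_*L\,\Omega^{D-1}\le2\delta\,(C_L\Omega^{D-2})^{1/2}+2\delta^2\le3\delta^2+C_L\Omega^{D-2}.$$

So $\operatorname{dist}(S_1,S_2)^2\ge c_*L\Omega^{D-1}/4$ for large $N$. With (8), (9) and (10), this gives

$$64\sum_i\mathbb E_{p_i}\mathcal K(u)\ge\big(c_*L/40-32C_*\big)\Omega^{D-1}$$

for all $N$ beyond a threshold that does not depend on $u$. Fix $L$ large enough that the bracket is positive. Since $\Omega^{D-1}=d^{1-1/D}$, the theorem follows. $\square$

## E Proof of Theorem 4

The optimal ELBO increases with $M$, so we may assume $M=o(N)$. Let $\mathcal X$ be the support of $p$. Write $\phi=(\phi_m)_{m\le M}$ and $f_z=z\cdot\phi$, and let $u$ be the feature vector of the true $f$. By (4),

$$t:=\sum_n\sum_{m>M}\phi_m(x_n)^2=o(d),$$

uniformly over inputs in $\mathcal X$.

By (1), $f$ has continuous paths and $\mathbb E\sup_{\mathcal X}|f|<\infty$. Since $f_u=\mathbb E[f\mid u]$, the event

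$$\mathcal E=\Big\{\sup_{\mathcal X}|f|\le L,\ \sup_{\mathcal X}|f_u|\le L\Big\}$$

has probability at least $1-C/L$, uniformly in $M$. It suffices to prove the theorem conditionally on $\mathcal E$ for each large $L$. Constants below may depend on $L$.

Define

$$V(z)=\tfrac12|z|^2-\sum_n\log p\big(y_n\mid f_z(x_n)\big),\qquad\mathcal C=\Big\{z:\sup_{\mathcal X}|f_z|\le L\Big\}.$$

Let $\hat z$ minimize $V$ on the convex set $\mathcal C$. Put $\mu_n=f_{\hat z}(x_n)$, $w_n=b''(\mu_n)\asymp1$, $\lambda=\sum_nw_n\delta_{x_n}$ and $A=A[\lambda]$.

**Step 1: $\Delta(\lambda)=o_P(d)$.** Let $B=I+\sum_n\phi(x_n)\phi(x_n)^\top$. On $\mathcal C$ we have $\nabla^2V\succeq cB$, and $u\in\mathcal C$. Optimality of $\hat z$ therefore gives $\|u-\hat z\|_B\lesssim\|\nabla V(u)\|_{B^{-1}}$. Now

$$\nabla V(u)=u-\sum_n\big(y_n-b'(f(x_n))\big)\phi(x_n)+\sum_n\big(b'(f_u(x_n))-b'(f(x_n))\big)\phi(x_n).$$

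The squared $B^{-1}$-norms of the three terms have means $O(M)$, $O(M)$ and $O(t)$. Hence $\sum_n(\mu_n-f(x_n))^2=o_P(N)$, and so $\sum_n|w_n-b''(f(x_n))|=o_P(N)$.

Conditionally on $f$, the function $b''\circ f$ is a uniform limit on $\mathcal X$ of admissible weights. Lemma 2 and (6) now give $\Delta(\lambda)=o_P(d)$.

**Step 2: most marginal variances are small.** Let $\sigma_n^2$ be either $\phi(x_n)^\top A_M^{-1}\phi(x_n)$ or $\sum_{m\le M}\phi_m(x_n)^2/A_{mm}$. For a set $I$ of indices, let $\lambda_I=\sum_{n\in I}w_n\delta_{x_n}$. Dropping the observations outside $I$ increases both variances. Using $x/(1+x)\le\log(1+x)$ and Lemma 2,

$$\sum_{n\in I}w_n\sigma_n^2\le\Phi(\lambda_I)\lesssim|I|^\theta.$$

So the $i$th largest $\sigma_n^2$ is $O(i^{\theta-1})$. In both cases $\sum_n(\sigma_n^3+\sigma_n^4)=o(d)$.

**Step 3: a lower bound on the ELBO.** Take mean $\hat z$ and $S=\operatorname{diag}(1/A_{mm})$. Then $f(x_n)$ has mean $\mu_n\in[-L,L]$ and some variance $v_n\le k(0,0)$. By Taylor's theorem and the bound on $b'''$,

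$$\mathbb E\,b(f(x_n))\le b(\mu_n)+\tfrac12w_nv_n+Cv_n^{3/2}.$$

Also $\sum_nw_nv_n=\sum_{m\le M}(1-1/A_{mm})+O(t)$. Substituting into the ELBO and using Step 2,

$$\mathrm{ELBO}\ge-V(\hat z)-\tfrac12\sum_{m\le M}\log A_{mm}-o(d).\tag{11}$$

**Step 4: an upper bound on the evidence.** Given the inputs, consider the densities $Z'(y)=\mathbb E[p(y\mid f)\mid\mathcal E]$ and $Z''(y)=\mathbb E[p(y\mid f_u)\mid\mathcal E]$. Conditionally on $\mathcal E$, the data have density $Z'$. So $\log(p(y)/Z')\le O_P(1)$ by Markov's inequality.

By convexity, $\mathrm{KL}(Z'\|Z'')\lesssim t$. The positive part of $\log(Z'/Z'')$ therefore has mean $O(1+t)$. It follows that

$$\log p(y)\le\log\int_{\mathcal C}\frac{e^{-V(z)}}{(2\pi)^{M/2}}\,dz+o_P(d).$$

Extend $b$ from $[-L,L]$ to a function $\tilde b$ with $\tilde b''\asymp1$ and $\tilde b'''$ bounded. Let $r_n$ be the remainder of its second-order Taylor expansion at $\mu_n$, so that $|r_n(x)|\lesssim|x|^3$ and $|r_n'(x)|\lesssim x^2$. If $\hat z+z\in\mathcal C$, then $\nabla V(\hat z)\cdot z\ge0$, and hence

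$$V(\hat z+z)\ge V(\hat z)+\tilde V(z),\qquad\tilde V(z)=\tfrac12z^\top A_Mz+\sum_nr_n(f_z(x_n)).$$

Let $\tilde P\propto e^{-\tilde V}$ on $\mathbb R^M$, and let $G=\mathcal N(0,A_M^{-1})$. Then

$$\log\int\frac{e^{-\tilde V}}{(2\pi)^{M/2}}=-\tfrac12\log\det A_M-\sum_n\mathbb E_Gr_n+\mathrm{KL}(G\|\tilde P).$$

Since $\nabla^2\tilde V\succeq cA_M$, the logarithmic Sobolev inequality of Bakry and Émery (1985) gives

$$\mathrm{KL}(G\|\tilde P)\le\frac1{2c}\,\mathbb E_G\Big\|\sum_nr_n'\,\phi(x_n)\Big\|^2_{A_M^{-1}}\lesssim\sum_n\mathbb E_G(r_n')^2.$$

By Step 2, this divergence and $\sum_n\mathbb E_G|r_n|$ are both $o(d)$. Thus

$$\log p(y)\le-V(\hat z)-\tfrac12\log\det A_M+o_P(d).$$

Subtracting (11) gives $\mathrm{KL}(Q\|P)\le\Delta(\lambda)+o_P(d)$, which is $o_P(d)$ by Step 1. $\square$
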